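\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\Ln}{\ensuremath{\mathrm{L}^{\natural}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{Bandit \Ln-Convex Minimization in Polynomial Time:
Square-Root Regret and Tight High-Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bandit \Ln-Convex Minimization in Polynomial Time}
\institute{}
\maketitle

\begin{abstract}
In online \Ln-convex minimization, a player repeatedly picks a point from a
$d$-dimensional lattice set of width $N$ and pays a discretely convex cost
bounded by $M$. With bandit feedback, the algorithm of Yokoyama et al.\ has regret
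$O(MdNT^{2/3})$, and recent methods for bandit convex optimization give
$\tO(Md^{3/2}\sqrt T)$. For $N\le\sqrt d$, we give a polynomial-time algorithm
with expected regret $\tO(Md^{7/6}N^{2/3}\sqrt T)$ on every \Ln-convex set.
A variant has regret $\tO(Md^{3/4}N^{1/2}\sqrt{(d+\log(1/\delta))T})$ with
probability $1-\delta$ against an adaptive adversary. We prove that this is
optimal up to logarithmic factors for $\delta\le e^{-d}$ and long horizons, even
against an oblivious adversary.
\end{abstract}

\section{Introduction}
Many repeated decisions, such as order quantities and staffing levels, are
integer vectors with a nonlinear cost. Yokoyama et al.~\cite{Y} introduced online
\Ln-convex minimization as a model for them. It contains online submodular
minimization~\cite{HK} as the case $N=1$. Their regret bound for full information
is tight. For bandit feedback they give an efficient algorithm with regret
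$O(MdNT^{2/3})$.

An \Ln-convex function has a convex extension, and one value of the function gives
an unbiased estimate of a value of the extension. Bandit convex optimization
therefore applies, and now yields regret $\tO(Md^{3/2}\sqrt T)$ in polynomial
time~\cite{BJLR,HZ,mt}. That reduction uses nothing but convexity. We show that an
efficient algorithm can use the lattice to do polynomially better.

\subsection{Contributions}
Throughout, $\tO$ and $\widetilde\Omega$ hide powers of $\log(2dT)$ and no
dependence on $\delta$. Table~\ref{tab} compares our results with earlier ones.
\begin{itemize}
\item For $N\le\sqrt d$, a polynomial-time algorithm has expected regret
$\tO(Md^{7/6}N^{2/3}\sqrt T)$ (Theorem~\ref{t1}).
\item For $N\le\sqrt d$, a polynomial-time variant has, with probability
$1-\delta$ and against an adaptive adversary, regret
$\tO(Md^{3/4}N^{1/2}\sqrt{(d+\log(1/\delta))T})$ (Theorem~\ref{t2}).
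\item Over long horizons, every algorithm has regret
$\widetilde\Omega(Md^{3/4}\min\{N,\sqrt d\}^{1/2}\sqrt{T\log(1/\delta)})$
with probability at least $\delta$ on some fixed sequence (Theorem~\ref{t3}).
For $\delta\le e^{-d}$ this matches Theorem~\ref{t2} when $N\le\sqrt d$, and the
upper bound of~\cite{HZ} when $N\ge\sqrt d$.
\end{itemize}

\begin{table}[htb]
\caption{Bandit regret for $M=1$ and $N\le\sqrt d$, without logarithmic factors.
Here $H=\log(1/\delta)$. All algorithms run in polynomial time.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
 & In expectation & With probability $1-\delta$\\
\midrule
Yokoyama et al.~\cite{Y} & $dNT^{2/3}$ & --\\
Convex bandits~\cite{BJLR,HZ,mt} & $d^{3/2}\sqrt T$ & $d\sqrt{(d+H)T}$\\
Theorems~\ref{t1} and~\ref{t2} & $d^{7/6}N^{2/3}\sqrt T$
 & $d^{3/4}N^{1/2}\sqrt{(d+H)T}$\\
Lower bound, Theorem~\ref{t3} & -- & $d^{3/4}N^{1/2}\sqrt{HT}$\\
\bottomrule
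\end{tabular}
\end{table}

The algorithm maintains a mean $m$ and a covariance $\Gamma$ for the unknown best
point, and has three main ingredients. First, the exploration covariance scales as
$\Gamma^2$ instead of $\Gamma$. This gives a quadratic lower bound on the cost that
is valid on the whole domain, so no restarts are needed. Second, noise of size
$\sigma$ affects the rounding of only about a $\sigma$ fraction of the coordinates.
This keeps the variance under control although the noise is so small. Third, we
split the coordinates into blocks by the fractional parts of $m$, and use a
regularizer with extra curvature where these parts cluster.

\subsection{Related Work}
Hazan and Kale~\cite{HK} obtained bandit regret $O(MdT^{2/3})$ for submodular
costs. Farzin et al.~\cite{FBS} study dynamic regret in that setting.
The closest bounds to ours come from bandit convex optimization. Bakhtiari et
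al.~\cite{BJLR} and the preprint~\cite{mt} reach $\tO(d^{3/2}\sqrt T)$. For convex
costs in $[0,1]$ on a convex body, with an adaptive adversary and subgaussian
noise, He and Zhang~\cite[Theorem~6, Remark~8]{HZ} give an efficient algorithm with
regret $\tO(d\sqrt{(d+\log(1/\delta))T})$ with probability $1-\delta$. They show
that this is optimal for general convex costs when $\delta\le e^{-d}$ and $T$ is
large.

We borrow several ideas. Paying for exploration with the curvature of a surrogate
loss comes from the kernel method~\cite{BEL} and its Gaussian
descendants~\cite{LG,FHLM}; Lemma~\ref{bias} is close in spirit to the regret
switching lemma of~\cite{BJLR}. Log-determinant regularization of moments appears
in~\cite{C,ZL}, and the variance bonus in Section~\ref{hp} follows~\cite{ZL}. Our
product constraints are those of Sherali and Adams~\cite{SA}, and the function
$\psi$ below is a periodic analogue of the hypentropy~\cite{GHS}. Hidden minimizers
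are used for lower bounds in~\cite{SF,BLS}, and our change of measure
follows~\cite{GL}.

\section{Preliminaries and Problem Statement}
\subsection{Online \Ln-Convex Minimization}
A set $\mathcal K\subseteq\mathbb Z^d$ is \Ln-convex if it contains
$\lceil (x+y)/2\rceil$ and $\lfloor (x+y)/2\rfloor$ whenever it contains $x$ and
$y$. A function on $\mathcal K$ is \Ln-convex if
$f(x)+f(y)\ge f(\lceil (x+y)/2\rceil)+f(\lfloor (x+y)/2\rfloor)$.
As in~\cite{Y}, $\mathcal K\subseteq\{0,\dots,N\}^d$ is full-dimensional and is
given by bounds on coordinates and on their differences.

In round $t$ the player chooses $z_t\in\mathcal K$ and sees only $f_t(z_t)$, where
$f_t:\mathcal K\to[-M,M]$ is \Ln-convex. An oblivious adversary fixes all $f_t$ in
advance. An adaptive one may let $f_t$ depend on $z_1,\dots,z_{t-1}$. Put
\[
R_T(z)=\sum_{t=1}^T\bigl(f_t(z_t)-f_t(z)\bigr),\qquad
R_T=\max_{z\in\mathcal K}R_T(z).
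\]
In the proofs we scale so that $M=1$. Running time counts real arithmetic,
elementary functions and random draws. We write $|\cdot|$ for the Euclidean norm
of a vector and $\dist(u)$ for the distance from $u\in\mathbb R$ to $\mathbb Z$.

\subsection{Convex Extension}
For the upper bounds we add a coordinate $x_0$, let $(x_0,x)$ stand for the point
$x-x_0\one$, and write $d\ge2$ for the new dimension. The player then chooses
integer points of a polyhedron
\[
P=\{x\in\mathbb R^d: x_i-x_j\le\gamma_{ij}\ \ (i\ne j)\},\qquad
\gamma_{ij}\in\mathbb Z,
\]
and every cost satisfies $f(z+\one)=f(z)$. We call $c(x)=\gamma_{ij}-x_i+x_j$ a
\emph{slack}. A \emph{full chain} is a sequence of $d+1$ integer points leading
from some $z$ to $z+\one$ by unit coordinate steps. The set
$\mathcal Z=P\cap\{0,\dots,N\}^d$ contains a full chain and a representative of
every point of $\mathcal K$.

For $x\in P$, the points $\lceil x-s\one\rceil$ lie in $P$, and
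\[
\hat f(x)=\int_0^1 f(\lceil x-s\one\rceil)\,ds
\]
is a convex extension of $f$~\cite{Mu,Y}. It is affine on the convex hull of each
full chain in $P$. Hence \emph{the affine function that interpolates $f$ on a full
chain is at most $\hat f$ on all of $P$.}

\subsection{Pseudo-Distributions}
Until Section~\ref{lower} we assume $N\le\sqrt d$. Let $L=C\log(2dT)$, where $C$
is a large constant. We write $\lesssim$ for an inequality up to a fixed power of
$L$. The parameters are a block size $n\le d$ and a step size $\eta$. Set
\begin{equation}\label{par}
a=\frac1{LN\sqrt n},\qquad \Psi=\frac da+\frac{d^2N^2}{n},\qquad
\eps=\eta\Psi L^{c_0}.
\end{equation}
The constant $c_0$ is chosen after, and much larger than, the exponents hidden in
Lemmas~\ref{grid} and~\ref{size}. Our choices of $\eta$ give $\eps\ge T^{-1/2}$. We
assume $\eps\le1/2$, since otherwise $R_T\le2T\lesssim\eta\Psi T$ already gives the
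bounds we want.

A \emph{pseudo-distribution} is a linear functional $\pE$ on polynomials of degree
at most two in $\theta\in\mathbb R^d$, with $\pE1=1$. Its mean is $m=\pE\theta$ and
its covariance is $\Gamma=\pE(\theta-m)(\theta-m)^\top$. Let $\mathcal P$ be the
compact convex set of those that satisfy, for all coordinates $i$ and slacks $c$,
\[
\Gamma\succeq\frac{\eps}{6d}I,\qquad \pE[\theta_i(N-\theta_i)]\ge0,\qquad
\pE[c(\theta)\theta_i]\ge0,\qquad \pE[c(\theta)(N-\theta_i)]\ge0 .
\]

\begin{lemma}\label{pseudo}
If $\pE\in\mathcal P$, then $m\in[0,N]^d$, $\Gamma_{ii}\le N^2/4$, $m$ is interior
to $P$, and
\begin{equation}\label{cov}
\bigl|\pE[c(\theta)(\theta_i-m_i)]\bigr|\le Nc(m).
\end{equation}
For $z\in\mathcal Z$, let $\mu_z$ put mass $1-\eps$ on $z$ and spread mass $\eps$
uniformly over a fixed full chain in $\mathcal Z$. Then $\E_{\mu_z}\in\mathcal P$.
\end{lemma}
\begin{proof}
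The second constraint says $\Gamma_{ii}\le m_i(N-m_i)$, which gives the first two
claims. Both $\pE[c(\theta)\theta_i]$ and $c(m)m_i$ lie in $[0,Nc(m)]$, which
gives~\eqref{cov}. Since $\Gamma$ is invertible, \eqref{cov} forces $c(m)>0$.
Along a full chain, the increments of $\ip u\theta$ are the coordinates of $u$. Its
variance under the uniform distribution on the chain is therefore at least
$|u|^2/(4(d+1))\ge|u|^2/(6d)$. The other constraints hold pointwise on
$\mathcal Z$.\qed
\end{proof}

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(\dist(u)+\eps/d)$. Our
regularizer is
\[
\Phi(\pE)=-\log\det\Gamma+\frac1{dN^2}\sum_{i,j}\psi(m_i-m_j).
\]
Both terms are convex, because $\det\Gamma$ is the determinant of the moment matrix
of $(1,\theta)$. Since $0\le\psi(u)\lesssim N^2$ for $|u|\le N$, we have
$|\Phi|\lesssim d$ on $\mathcal P$. Let $D_1$ and $D_2$ be the Bregman divergences
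of the two terms. For quadratic polynomials $\ell_1,\ell_2,\dots$, let $\pE_t$
minimize $\eta\sum_{u<t}\pE\ell_u+\Phi(\pE)$ over $\mathcal P$. The standard bound
for following the regularized leader~\cite[Chapter~28]{LS} states that, for every
$\pE^*\in\mathcal P$,
\begin{equation}\label{ftrl}
\sum_t(\pE_t-\pE^*)\ell_t\le\frac{\Phi(\pE^*)-\min\Phi}\eta
+\sum_t\Bigl[(\pE_t-\pE_{t+1})\ell_t-\frac{(D_1+D_2)(\pE_{t+1},\pE_t)}\eta\Bigr].
\end{equation}
The next lemma bounds the last sum. Let $\|h\|$ denote the standard deviation of a
polynomial $h$ under the Gaussian law $\mathcal N(m,\Gamma)$.

\begin{lemma}\label{stab}
Let $\pE,\pE'\in\mathcal P$ have means $m,m'$, and let $\Gamma$ be the covariance
of $\pE$.
\begin{enumerate}
\item[(a)] If $h$ is quadratic and $\eta\|h\|\le1/2$, then
$\eta(\pE-\pE')h\le D_1(\pE',\pE)+\eta^2\|h\|^2$.
\item[(b)] Let $\sum_ig_i=0$ and $\eta dN^2|g|\le n$. Suppose that a set $W$ of at
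least $n$ coordinates satisfies $\dist(m_i-m_j)+\eps/d\le\varrho$ whenever
$g_i\ne0$ and $j\in W$. Then
$\eta\ip g{m-m'}\le D_2(\pE',\pE)+\eta^2dN^2\varrho|g|^2/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) After an affine change of variables, $m=0$ and $\Gamma=I$. Then
$D_1=\tr(Y-I)-\log\det Y$, where $Y$ is the moment matrix of $(1,\theta)$ under
$\pE'$. Up to a constant, $h=(1,\theta)^\top G(1,\theta)$ for a symmetric $G$ with
$\|G\|_F^2=\|h\|^2/2$. Maximizing over $Y$ gives
\[
\eta\tr G(I-Y)-D_1\le\eta\tr G-\log\det(I+\eta G)\le\eta^2\|G\|_F^2 .
\]
(b) Let $\Delta=m'-m$ and $\lambda_i=-\eta dN^2g_i/|W|\in[-1,1]$. As $g$ sums to
zero,
\[
\eta\ip g{m-m'}=\frac1{dN^2}\sum_i\sum_{j\in W}\lambda_i(\Delta_i-\Delta_j).
\]
For the pairs that contribute, $\psi''(m_i-m_j+u)\ge1/(\varrho+|u|)$. The function
with this second derivative and with value and slope zero at $0$ has conjugate
$\varrho(e^{|\lambda|}-1-|\lambda|)$, which is at most $\varrho\lambda^2$ on
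$[-1,1]$. So each summand is at most the corresponding Bregman divergence of $\psi$
plus $\varrho\lambda_i^2$. Summing proves the claim.\qed
\end{proof}

\section{Upper Bound on Regret}
We describe one round, with current pseudo-distribution $\pE$, and mostly omit the
index $t$.

\subsection{Blocks}
Take a full chain whose convex hull contains $m$. It lies in $P$ because $m$ is
interior. Let $\bar z$ be the average of its last $d$ points, and put
\[
y=(1-\eps)m+\eps\bar z,\qquad v=v(\theta)=(1-\eps)(\theta-m),\qquad
z(s)=\lceil y-s\one\rceil .
\]
On the circle $\mathbb R/\mathbb Z$, the coordinates of $y$ have the same cyclic
order as those of $m$. A gap $u$ between neighbours in $m$ becomes
$(1-\eps)u+\eps/d$ in $y$.

Let $n\le d-1$, and let $r(s)$ be the $(n+1)$-th smallest of the numbers
$\dist(y_i-s)$. Put $J=\lceil10\int_0^1ds/r(s)\rceil$. Choose $0=t_0<\dots<t_J=1$ so
that all arcs $[t_{j-1},t_j]$ have the same mass under $ds/r(s)$, and extend this
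grid periodically. Let $w_j=t_j-t_{j-1}$ and $I_j=[t_{j-2},t_{j+2}]$. Let $W_j$
consist of the $n+1$ coordinates of $y$ nearest to $t_j$ on the circle, and let
$o(j)$ be a farthest one among them.

Draw cuts $s_j$ uniformly from $[t_{j-1},t_j]$ for $j=1,\dots,J$, and set
$s_{J+1}=s_1+1$ and $z^j=z(s_j)$. The vector $\bar y=y-z^{J+1}$ has its coordinates
in $(s_1,s_1+1]$. The \emph{blocks} $B_j=\{i:s_j<\bar y_i\le s_{j+1}\}$ partition
the coordinates, and $z^j=z^{j+1}+\chi_{B_j}$, where $\chi_B$ is the characteristic
vector of $B$.

\begin{lemma}\label{grid}
We have $J\lesssim d$, $w_j=\Omega(n\eps/d)$, and $w_{j'}\le2w_j$ for
$|j-j'|\le2$. Also $B_j\subseteq W_j\setminus\{o(j)\}$, so $|B_j|\le n$. Any two
coordinates $i,i'\in W_j\cup W_{j-1}$ satisfy $\dist(m_i-m_{i'})+\eps/d=O(w_j)$.
\end{lemma}
\begin{proof}
The gaps of $y$ are at least $\eps/d$, so $n\eps/(2d)\le r\le1/2$. Hence
$1/r(s)\le\sum_i3/(\dist(y_i-s)+\eps/d)$, and integration gives $J\lesssim d$.
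Each arc has mass between $1/11$ and $1/10$. Since $r$ is $1$-Lipschitz, $\log r$
varies by at most $1/10$ on an arc. This gives $w_j=\Theta(r(t_j))$, the comparison
of lengths, and $w_j,w_{j+1}<r(t_j)$. The last inequality gives the claim on $B_j$.
Finally, $\dist(m_i-m_{i'})\le2\dist(y_i-y_{i'})=O(r(t_j))$.\qed
\end{proof}

\subsection{Exploration and Loss Estimates}
Fix a nonempty block $B=B_j$ and put $\rho=w_j/L$. Define
$V=V(\theta)\in\mathbb R^B$ by $V_i=v_i-v_{o(j)}$, and let $\Gamma_B=\pE VV^\top$.
Then $\tr\Gamma_B\le|B|N^2$. Since $o(j)\notin B$, we also have
$\Gamma_B\succeq\eps I/(24d)$.

Let $\sigma_l=2^{-l}\rho$ for $l\ge0$. Replace each eigenvalue of $a\Gamma_B$ by the
largest $\sigma_l$ that does not exceed it. This gives a matrix
$S=\sum_l\sigma_l\Pi_l$, where the $\Pi_l$ are spectral projections of $\Gamma_B$.
The index $l$ runs from $0$ to the last nonzero projection. It takes $O(L)$ values,
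and $\sigma_l\gtrsim a\eps/d$ for all of them. Put $A=S\Gamma_B^{-1}$, so that
$0\prec A\preceq aI$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^B$ and $X=\bar y_B+S\xi$.
Given a threshold $s$, we find the set $\{i:X_i>s\}$ while looking at only a part of
$\xi$. Start with $x=\bar y_B$ and $B^0=B$. For $l=0,1,\dots$:
\begin{enumerate}
\item Let $Q_l$ be the orthogonal projection onto the span of
$\{\Pi_le_i:i\in B^l\}$, and reveal $Q_l\xi$.
\item For each $i\in B^l$, add $\sigma_l(Q_l\xi)_i=\sigma_l(\Pi_l\xi)_i$ to $x_i$.
\item Set $B^{l+1}=\{i\in B^l:|x_i-s|\le L\sigma_l\}$.
\end{enumerate}
The output is $E=\{i\in B:x_i>s\}$. Put $Q=\sum_lQ_l$, $\zeta=Q\xi$ and $q=\tr Q$.
The vectors $\Pi_l\xi$ are independent, and $Q_l$ is determined by the earlier
stages. Therefore
\begin{equation}\label{cond}
\xi-\zeta\sim\mathcal N(0,I-Q)\quad\text{given everything revealed.}
\end{equation}
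Define a quadratic polynomial in $\theta$ by
\begin{equation}\label{kappa}
\begin{split}
\kappa={}&\ip{S^{-1}\zeta}V+(2+q-|\zeta|^2)\ip{A\zeta}V\\
&+\bigl[\ip{A\zeta}V\ip{S^{-1}\zeta}V-|\zeta|^2\bigr]
-\bigl[\ip{AV}{QS^{-1}V}-q\bigr].
\end{split}
\end{equation}
Since $\pE V=0$ and $A\Gamma_B=S$, each of the four terms is annihilated by $\pE$.

Let $\alpha=\tr(\Gamma_BA^2)$ and $\omega_l=\tr(Q_l\Gamma_BS^{-2})$. Call the draw
\emph{regular} if $z^{j+1}+\chi_E\in P$ and
\begin{equation}\label{reg}
\begin{gathered}
|\Gamma_B^{1/2}A\zeta|^2\le L^2\alpha,\qquad
|\Gamma_B^{1/2}S^{-1}Q_l\xi|^2\le L^2\omega_l\ \ \text{for all }l,\\
\bigl||\zeta|^2-q\bigr|\le L^2\sqrt{|B|},\qquad
|\ip{\Pi_0\xi}\one|\le L\sqrt{|B|}.
\end{gathered}
\end{equation}

Finally, we need to know how often exploration uses each threshold. Choose $j$ with
probability $|I_j|/16$, draw $s$ uniformly from $I_j$, and move $s$ to the nearest
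point of $[s_j,s_{j+1}]$. Let $\nu$ be the density of the result on the circle,
averaged over the cuts. It is piecewise linear and has total mass $1/4$. At
$u\in[t_{j-1},t_j]$, block $j$ contributes
$[\Pr(s_j\le u)+(u-t_{j-2})/w_j]/16\le1/4$. The same bound holds for block $j-1$, so
$\nu\le1/2$.

\medskip
\noindent\textbf{Algorithm 1.} In round $t$, let $\pE_t$ minimize
$\eta\sum_{u<t}\pE\hat\ell_u+\Phi(\pE)$ over $\mathcal P$. Build the grid and draw
the cuts. Then do exactly one of the following.
\begin{itemize}
\item \emph{Block round $j$}, with probability $|I_j|/16$. Draw $s$ uniformly from
$I_j$ and run the procedure above. If $B_j$ is nonempty and the draw is regular,
play $z_t=z^{j+1}+\chi_E$ and set $\hat\ell_t=16f_t(z_t)\kappa$. Otherwise play
$z^j$ and set $\hat\ell_t=0$.
\item \emph{Chain round $j$}, with probability $w_j/2$. Play $z_t=z^j$ and set
$\hat\ell_t=2f_t(z_t)(v_{o(j)}-v_{o(j-1)})/w_j$.
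\item \emph{Filler round}, with probability $1/4$. Draw $u$ with density
$4(1/2-\nu)$, play $z(u)$, and set $\hat\ell_t=0$.
\end{itemize}

In every case $\pE_t\hat\ell_t=0$. Let $\E_t$ be the expectation over the player's
draws in round $t$, given the past and $f_t$.

\begin{lemma}\label{bias}
For every $\theta\in\mathcal Z$, we have
$\E_tf_t(z_t)-f_t(\theta)\le-\E_t\hat\ell_t(\theta)+3\eps$.
\end{lemma}
\begin{proof}
\emph{Step 1: rare events.} Fix the cuts and a nonempty block $B=B_j$. Call
$x\in\mathbb R^B$ \emph{admissible} if $z^{j+1}+\chi_{\{x>s\}}\in P$ for all $s$. Put
$p=1+\ip\xi{AV}$. Each of the following fails with probability $e^{-\Omega(L^2)}$.
\begin{itemize}
\item $p\ge0$. Indeed, $|AV|\le2aN\sqrt n=2/L$.
\item $X\in I_j^B$ and $E=\{X>s\}$. Each coordinate of $S\xi$ has standard deviation
at most $w_j/L$, and the part of it remaining after stage $l$ has standard deviation
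at most $\sigma_l/2$.
\item The inequalities~\eqref{reg}. The first and third follow from the same
exponential moment bounds for $\xi$ and $|\xi|^2-|B|$, by~\eqref{cond} and Jensen's
inequality. The others follow by conditioning on the earlier stages.
\item $X$ is admissible. A slack that involves at most one coordinate of $B$ has the
same value at $z^{j+1}+\chi_{\{X>s\}}$ as at $z^{j}$ or $z^{j+1}$. Consider a slack
$c$ with both coordinates $i,i'$ in $B$. By~\eqref{cov}, $(S\xi)_i-(S\xi)_{i'}$ has
standard deviation
\[
|A\Gamma_B(e_i-e_{i'})|\le2aN\sqrt n\,(1-\eps)c(m)\le2c(y)/L .
\]
So $c(y+S\xi)\ge0$ outside a rare event. If $c(z^{j+1})=0$, this says
$X_i\le X_{i'}$, as required. If $c(z^{j+1})\ge1$, there is nothing to check.
\end{itemize}
All variables below are bounded by a fixed polynomial in $d$, $T$, $L$ and $|\xi|$.
Adding or removing rare events therefore changes expectations by at most
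$(2dT)^{-10}\le\eps$ in total. We omit these errors; they account for one $\eps$ in
the statement.

\emph{Step 2: a lower bound on $f_t(\theta)$.} Write $f=f_t$, set $f=0$ outside $P$,
and let $F_j$ be the Lov\'asz extension of
$E\mapsto f(z^{j+1}+\chi_E)-f(z^{j+1})$ to $\mathbb R^{B_j}$. It is Lipschitz, and it
is convex on the cone of admissible points. At points with distinct coordinates,
\begin{equation}\label{euler}
\ip{\nabla F_j(x)}x=F_j(x),\qquad \ip{\nabla F_j(x)}\one=f(z^j)-f(z^{j+1}).
\end{equation}
Moreover,
\begin{equation}\label{level}
F_j(x)=\int_{I_j}f(z^{j+1}+\chi_{\{x>s\}})\,ds+\text{const}
\qquad(x\in I_j^{B_j}).
\end{equation}

Put $\theta'=y+v=(1-\eps)\theta+\eps\bar z$, so that
$\hat f(\theta')\le f(\theta)+2\eps$. Choose for each block an admissible $x^j$ with
distinct coordinates. Their level sets join up into a full chain from $z^{J+1}$ to
$z^1$, and so
\[
\hat f(\theta')\ge f(z^{J+1})
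+\sum_j\ip{\nabla F_j(x^j)}{(\theta'-z^{J+1})_{B_j}} .
\]
On $B_j$ we have $\theta'-z^{J+1}=X+(V-S\xi)+v_{o(j)}\one$. In each block separately,
take $x^j=X$ and average with the weight $p$, which is nonnegative and has mean one.
By~\eqref{euler}, the $j$-th summand becomes
\[
\E\bigl[pF_j(X)+p\ip{\nabla F_j(X)}{V-S\xi}\bigr]
+v_{o(j)}\bigl(f(z^j)-f(z^{j+1})\bigr).
\]
Gaussian integration by parts turns the expectation into $\E[F_j(X)(1+\kappa^*)]$,
where
\[
1+\kappa^*=p\bigl(1+\ip\xi{S^{-1}V}-|\xi|^2+|B|\bigr)+\ip\xi{AV}-\ip{AV}{S^{-1}V}.
\]
Here $\E\kappa^*=0$. By~\eqref{cond}, the conditional mean of $\kappa^*$ given
everything revealed is exactly $\kappa$. Hence~\eqref{level} gives
\[
\E[F_j(X)\kappa^*]=\int_{I_j}\E\bigl[f(z^{j+1}+\chi_E)\kappa\bigr]\,ds ,
\]
which is the contribution of block round $j$ to the mean of $\hat\ell_t(\theta)$.
Since $f(z^{J+1})=f(z^1)$, the terms containing $v_{o(j)}$ sum to
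$\sum_jf(z^j)(v_{o(j)}-v_{o(j-1)})$, which is the contribution of the chain rounds.
Also $\hat f(y)=f(z^{J+1})+\sum_jF_j(\bar y_{B_j})$. Averaging over the cuts, we get
\begin{equation}\label{low}
\hat f(\theta')\ge\hat f(y)+\Delta+\E_t\hat\ell_t(\theta),\qquad
\Delta=\sum_j\E\bigl[F_j(X)-F_j(\bar y_{B_j})\bigr].
\end{equation}
The tangent inequality for $F_j$ at $\bar y_{B_j}$ shows that $\Delta\ge0$.

\emph{Step 3: the player's cost.} Suppose block rounds used $\bar y_{B_j}$ in place
of $X$. Then every round would play some $z(u)$, and $u$ would have density
$\nu+1/2+(1/2-\nu)=1$. The expected cost would be $\hat f(y)$. By~\eqref{level}, the
actual expected cost is $\hat f(y)+\Delta/16\le\hat f(y)+\Delta$. Combine this
with~\eqref{low}.\qed
\end{proof}

In a block round with nonempty block, put $U=\sum_l|B^l|/\sigma_l$. Otherwise put
$U=0$. We split the estimate as $\hat\ell_t=\ip g{\theta-m}+h$. In a regular block
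round, the first part is $16f_t(z_t)\ip{\Pi_0\xi}V/\rho$, which is the $l=0$ part of
the first term of~\eqref{kappa}. In all other rounds, $h=0$.

\begin{lemma}\label{size}
We have
\[
\E_tU\lesssim d,\qquad \eta^2U/a\lesssim L^{-2c_0},\qquad \|h\|^2\lesssim U/a .
\]
For $\ell_t=\hat\ell_t$, the bracket in~\eqref{ftrl} has $\E_t$-expectation
$\lesssim\eta\Psi$.
\end{lemma}
\begin{proof}
For $l\ge1$, coordinate $i$ can belong to $B^l$ only if $s$ is within
$L\sigma_{l-1}$ of $\bar y_i+\sum_{l'<l}\sigma_{l'}(\Pi_{l'}\xi)_i$. This number does
not depend on $s$, so such thresholds have measure at most $4L\sigma_l$. For $l=0$ we
have $|I_j|=O(L\sigma_0)$. Thus $\E_tU\lesssim\sum_j|B_j|=d$. Next,
$\sigma_l\gtrsim a\eps/d$ gives $U\lesssim d^2/(a\eps)$, so
$\eta^2U/a\lesssim(\eta\Psi)^2/\eps\le L^{-2c_0}$.

From $\Gamma_BA^2\preceq a^2\Gamma_B$ and $\Gamma_BA^2=SA\preceq a\rho I$, we get
$\alpha\le\min\{1,an\rho\}$. Also $\omega_0\le|B|N^2/\rho^2$, and so
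$\alpha\omega_0\le|B|/(a\rho)$. For $l\ge1$ we have $a\Gamma_B\preceq2\sigma_lI$ on the
range of $\Pi_l$, and so $\omega_l\le2|B^l|/(a\sigma_l)$. Therefore
\begin{equation}\label{om}
\alpha\omega_0+\sum_{l\ge1}\omega_l\le2U/a .
\end{equation}
Consider the four terms of~\eqref{kappa}, with the $l=0$ part of the first one
removed. By~\eqref{reg}, their Gaussian variances are, up to powers of $L$, at most
\[
\sum_{l\ge1}\omega_l,\qquad |B|\alpha,\qquad \alpha\sum_{l\ge0}\omega_l,\qquad
\alpha\sum_{l\ge0}\omega_l .
\]
By~\eqref{om} and $|B|\le U/a$, this proves $\|h\|^2\lesssim U/a$. So
Lemma~\ref{stab}(a) applies to $h$, and it contributes $\lesssim\eta d/a$ in
expectation.

The vector $g$ sums to zero and is supported on $W_j\cup W_{j-1}$. In a block round
$|g|^2\lesssim|B_j|/w_j^2$ by~\eqref{reg}, and in a chain round $|g|^2=O(1/w_j^2)$.
Since $w_j=\Omega(n\eps/d)$, we get
$\eta dN^2|g|/n\lesssim\eta\Psi/\eps=L^{-c_0}$. So Lemma~\ref{stab}(b) applies with
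$W=W_j$ and $\varrho=O(w_j)$. Rounds with index $j$ have probability $O(w_j)$, so the
expected contribution of $g$ is
\[
\lesssim\eta\sum_jw_j\cdot\frac{dN^2w_j}{n}\cdot\frac{|B_j|+1}{w_j^2}
=\frac{\eta dN^2(d+J)}n\lesssim\frac{\eta d^2N^2}n .
\]
The two contributions add up to $\lesssim\eta\Psi$.\qed
\end{proof}

\subsection{Expected Regret}
\begin{theorem}\label{t1}
Let $N\le\sqrt d$. With $n=\min\{d-1,\lceil(dN)^{2/3}\rceil\}$ and
$\eta=\sqrt{d/(\Psi T)}$, Algorithm~1 runs in polynomial time and satisfies
\[
\max_{z\in\mathcal K}\E[R_T(z)]=\tO\bigl(Md^{7/6}N^{2/3}\sqrt T\bigr)
\]
against every adaptive adversary. In particular, this bounds $\E[R_T]$ against an
oblivious adversary.
\end{theorem}
\begin{proof}
Apply~\eqref{ftrl} with $\pE^*=\E_{\mu_z}$. By Lemma~\ref{size} and
$\pE_t\hat\ell_t=0$,
\[
-\E\sum_t\E_{\mu_z}\hat\ell_t\lesssim d/\eta+\eta\Psi T .
\]
Average Lemma~\ref{bias} over $\theta\sim\mu_z$, and use
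$\E_{\mu_z}f_t\le f_t(z)+2\eps$. This gives
\[
\E[R_T(z)]\lesssim d/\eta+\eta\Psi T+\eps T\lesssim\sqrt{d\Psi T}.
\]
Our choice of $n$ makes both terms of $\Psi$ in~\eqref{par} $\lesssim(dN)^{4/3}$.

Computing $\pE_t$ is a convex program with $O(d^2)$ variables, $O(d^3)$ linear
constraints and one semidefinite constraint. On $\mathcal P$, the Hessian of $\Phi$
and its inverse are bounded by polynomials in $d$ and $T$, and so are the estimates.
A feasible solution of inverse-polynomial accuracy thus changes~\eqref{ftrl} by
$O(1)$, and the ellipsoid method finds one in polynomial time. The remaining steps
are sorting, one-dimensional integration and linear algebra.\qed
\end{proof}

\subsection{High-Probability Regret}\label{hp}
Short arcs give the estimates a large variance at points far from $m$. For a
high-probability bound we use a fixed grid and subtract a variance bonus.

\medskip
\noindent\textbf{Algorithm 2.} Modify Algorithm~1 as follows. Take $n=d$, $J=20$ and
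$t_j=j/20$. Replace every $v_{o(j)}$ by $0$, so that $V=v_B$ and chain rounds have
$\hat\ell_t=0$. In a regular block round, put
\[
b_t=C_1\bigl(1+(|\zeta|^2-q)^2+\ip{S^{-1}\zeta}V^2+|QS^{-1}V|^2\bigr),
\]
where $C_1$ is a large constant. Otherwise put $b_t=0$. Let $\bar b_t=\E_tb_t$. In
the definition of $\pE_t$, replace each $\hat\ell_u$ by
$\ell_u=\hat\ell_u-\eta(b_u+\bar b_u)$.

\medskip
Now $\Psi\lesssim d^{3/2}N$. The proofs of Lemma~\ref{bias}, of the three displayed
bounds in Lemma~\ref{size}, and of~\eqref{om} apply unchanged. The polynomial $b_t$
does not involve $f_t$, so $\bar b_t$ can be computed by simulation. With
$\mathrm{poly}(d,T,\log(1/\delta))$ samples, the total resulting error is $O(1)$ with
probability $1-\delta/4$, and we ignore it below.

\begin{lemma}\label{conc}
For each $\theta\in\mathcal Z$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
\sum_t\ell_t(\theta)\le\sum_t\E_t\hat\ell_t(\theta)+(2u+2)/\eta .
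\]
\end{lemma}
\begin{proof}
All polynomials are evaluated at $\theta$. In a regular block round, let
$\pi=\ip{A\zeta}V$ and write $\hat\ell_t=Z'+\pi Z''$, where
\begin{align*}
Z'&=16f_t(z_t)\bigl(\ip{S^{-1}\zeta}V+q-|\zeta|^2-\ip{AV}{QS^{-1}V}\bigr),\\
Z''&=16f_t(z_t)\bigl(\ip{S^{-1}\zeta}V+q-|\zeta|^2+2\bigr).
\end{align*}
In other rounds set $\pi=Z'=Z''=0$. Since $|AV|\le1$, we have
$(|Z'|+|Z''|)^2\le b_t$. Put $Z_t=Z'+\pi Z''\,\mathbb I[|\pi|\le1]$ and
$O_t=\pi^2\,\mathbb I[|\pi|>1]$. Then
\[
Z_t^2\le b_t,\qquad \eta(\hat\ell_t-Z_t)\le O_t+\eta^2b_t/4 .
\]
By~\eqref{cond}, $\ip{A\zeta}V$ is a conditional mean of a centered Gaussian with
variance at most $4/L^2$. It follows that $\E_te^{O_t}\le1+1/T$ and
$\eta|\E_tZ_t-\E_t\hat\ell_t|\le1/T$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid
for all real $x$, gives
\[
\E_t\exp\bigl(\eta(Z_t-\E_tZ_t)-\eta^2(b_t+\bar b_t)/2\bigr)\le1 .
\]
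Apply Markov's inequality to the products over $t$. With probability $1-2e^{-u}$, we
have $\sum_tO_t\le u+1$ and
$\eta\sum_t(Z_t-\E_tZ_t)\le u+\eta^2\sum_t(b_t+\bar b_t)/2$. Adding the bounds proves
the lemma.\qed
\end{proof}

\begin{theorem}\label{t2}
Let $N\le\sqrt d$, $\delta\in(0,1)$ and $H=\log(1/\delta)$. With
$\eta=\sqrt{(d+H)/(\Psi T)}$, Algorithm~2 runs in time polynomial in $d$, $T$ and
$H$. Against every adaptive adversary, with probability at least $1-\delta$,
\[
R_T=\tO\bigl(Md^{3/4}N^{1/2}\sqrt{(d+H)T}\bigr).
\]
\end{theorem}
\begin{proof}
Here $1/\rho=20L$ and $N^2\le1/a$, so $\omega_0\le|B|N^2/\rho^2\lesssim U/a$. Put
$Y_t=U/a+\Psi$. By Lemma~\ref{size}, \eqref{reg} and~\eqref{om},
\[
\|\hat\ell_t\|^2\lesssim Y_t,\qquad \pE_t(b_t+\bar b_t)\lesssim Y_t,\qquad
\E_tY_t\lesssim\Psi,\qquad \eta^2Y_t\lesssim L^{-2c_0}.
\]
The polynomial $b_t+\bar b_t$ is a nonnegative constant plus a positive semidefinite
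form in $\theta-m$. Hence $\|b_t+\bar b_t\|\le\sqrt2\,\pE_t(b_t+\bar b_t)$, and so
$\|\ell_t\|^2\lesssim Y_t$. Lemma~\ref{stab}(a) therefore applies to all of $\ell_t$.
Since $-\pE_t\ell_t\lesssim\eta Y_t$, inequality~\eqref{ftrl} gives
\[
-\sum_t\E_{\mu_z}\ell_t\lesssim d/\eta+\eta\sum_tY_t
\qquad\text{for all }z\in\mathcal Z .
\]
Each of the following holds with probability at least $1-\delta/4$.
\begin{itemize}
\item Lemma~\ref{conc} holds for all $\theta\in\mathcal Z$, with
$u=H+\log(8|\mathcal Z|)\lesssim d+H$.
\item $\eta^2\sum_tY_t\le2\eta^2\sum_t\E_tY_t+H+2$. This uses $\eta^2Y_t\in[0,1]$ and
$e^x\le1+2x$ on $[0,1]$.
\item $\sum_t(f_t(z_t)-\E_tf_t(z_t))\le O(\sqrt{(H+1)T})$, by Azuma's inequality.
\end{itemize}
On these events, average Lemma~\ref{bias} over $\mu_z$, where $z$ is the best point
in hindsight. This gives
$R_T\lesssim(d+H)/\eta+\eta\Psi T\lesssim\sqrt{(d+H)\Psi T}$.\qed
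\end{proof}

\section{Lower Bound on Regret}\label{lower}
We return to the original coordinates, allow any $N\ge1$, and take
$\mathcal K=\{0,\dots,N\}^d$. Notation in this section is independent of Section~3.
We construct two functions $G_0$ and $G_1$. The second has a hidden good point, but
they are hard to tell apart without paying a large cost under $G_0$.

Let $\Lambda=C\log(2dT)$ with $C$ large, and assume $d\ge2^{11}\Lambda$. Put
$\tau=\sqrt{2\Lambda/d}$ and $c=16\tau$. Let $k$ be the largest even integer with
$k\le\min\{N+1,1/c\}$. Then $k\ge2$ and $k=\widetilde\Omega(\min\{N,\sqrt d\})$. We
ignore fewer than $k$ coordinates so that $k$ divides $d$; afterwards
$\sqrt{\Lambda/d}\le\tau$ still holds. We measure all integer variables in units of
$\lfloor N/(k-1)\rfloor$. In these units,
$\{0,\dots,k-1\}^d\subseteq\mathcal K\subseteq[0,2k]^d$.

Give each coordinate a level $l_i\in\{0,\dots,k-1\}$, uniformly among the assignments
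that use all levels equally often. Let $\sigma_l=-1$ for $l<k/2$ and $\sigma_l=1$
otherwise. For $\mathbf y=(y_{-1},y_0,\dots,y_k)$, define
\begin{align*}
G(x,\mathbf y)=\tau(y_k-y_{-1})+\frac1d\sum_i\Bigl[&|x_i-y_{l_i}|
+(1+c\sigma_{l_i})(x_i-y_{l_i-1}-1)_+\\
&+(1-c\sigma_{l_i})(y_{l_i+1}-x_i-1)_+-c\sigma_{l_i}x_i\Bigr].
\end{align*}
For a scalar $y$, let $A_0(y)$, $A_+(y)$ and $A_-(y)$ be the averages over $i$ of
$|x_i-y|$, $(x_i-y-1)_+$ and $(y-x_i-1)_+$. Minimizing over the lattice, put
\[
G_0(x)=\min_y(A_0+A_++A_-)(y),\qquad
G_1(x)=\min_{y_{-1}\le\dots\le y_k}G(x,\mathbf y).
\]
Each objective is a sum of linear terms and convex functions of differences, and
partial minimization preserves \Ln-convexity~\cite{Mu}. So $G_0$ and $G_1$ are
\Ln-convex. On $\mathcal K$ we have $0\le G_0\le4k$, $|G_1|\le8k$ and $G_0(0)=0$. For
$x^*=(l_1,\dots,l_d)$, the choice $y_l=l$ gives
\begin{equation}\label{star}
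G_1(x^*)\le\tau(k+1)-ck/4\le-2\tau k .
\end{equation}

\begin{lemma}\label{mask}
For each fixed $x\in\mathcal K$, with probability at least $1-1/(8T)$ over the levels,
\[
G_1(x)\ge-\tau,\qquad
\bigl(G_1(x)-G_0(x)\bigr)^2\le c^2\tau^2\bigl(2G_0(x)+\tau\bigr).
\]
\end{lemma}
\begin{proof}
Call a set of the form $\{i:x_i>u\}$ or $\{i:x_i<u\}$ a threshold set. There are at
most $2d+2$ of them. Let $w$ be one of the three sequences $(1)_l$ and
$(1\pm c\sigma_l)_l$, and put
\[
\beta_{il}=w_{l_i}\mathbb I[l_i\le l]-\frac1k\sum_{l'\le l}w_{l'} .
\]
By Hoeffding's inequality for sampling without replacement~\cite{Ho}, with the stated
probability every threshold set $E$ satisfies
\begin{equation}\label{hoef}
\Bigl|\sum_{i\in E}\beta_{il}\Bigr|\le\frac{\sqrt{\Lambda|E|}}{12}
\ \ \text{for all }w\text{ and }l,\qquad
\Bigl|\sum_{i\in E}\sigma_{l_i}\Bigr|\le\frac{\sqrt{\Lambda|E|}}{12}.
\end{equation}
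Assume~\eqref{hoef}. We first show that a constant $\mathbf y$ attains the minimum in
$G_1(x)$.

Write $G=\tau(y_k-y_{-1})+\bar G+G'$, where
\[
\bar G(\mathbf y)=\frac1k\sum_{l=0}^{k-1}\bigl[A_0(y_l)+(1+c\sigma_l)A_+(y_{l-1})
+(1-c\sigma_l)A_-(y_{l+1})\bigr].
\]
Let $\mathbf y$ be nondecreasing. Since $A_+$ is nonincreasing and
$\sum_l\sigma_l=0$,
\[
\sum_l(1+c\sigma_l)A_+(y_{l-1})-\sum_lA_+(y_l)
\ge(1-ck)\bigl(A_+(y_{-1})-A_+(y_{k-1})\bigr)\ge0 .
\]
The symmetric inequality holds for $A_-$. Hence $\bar G(\mathbf y)$ is at least the
average of $\bar G(y_l\one)$ over $l=0,\dots,k-1$.

Apart from a term free of $\mathbf y$, the remainder $G'$ consists of three sums. Each
has the form $\sum_l(K_l-K_{l-1})(y_{l+e})$, with $e\in\{0,\pm1\}$, $K_{-1}=0$ and
$K_l(y)=d^{-1}\sum_i\beta_{il}\phi(x_i-y)$. Here $\phi(u)$ is $|u|$, $(u-1)_+$ or
$(-u-1)_+$. The slope of $K_l$ is a signed sum over at most two threshold sets, so
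$K_l$ is $(\tau/6)$-Lipschitz by~\eqref{hoef}. Summation by parts rewrites the sum as
\[
K_{k-1}(y_{k-1+e})+\sum_{l=0}^{k-2}\bigl(K_l(y_{l+e})-K_l(y_{l+1+e})\bigr).
\]
Consequently $|G'(\mathbf y)-G'(y_l\one)|\le\tau(y_k-y_{-1})$ for every $l$. So
$G(x,\mathbf y)$ is at least the average of the $G(x,y_l\one)$, and a constant
$\mathbf y$ is optimal.

Put $A=(A_0+A_++A_-)(y)$. Using $\sum_i\sigma_{l_i}=0$, we get
\[
G(x,y\one)=A-\frac cd\int_0^1\sum_i\sigma_{l_i}
\bigl(\mathbb I[x_i>y+u]-\mathbb I[x_i<y-u]\bigr)\,du .
\]
By~\eqref{hoef} and Jensen's inequality, the second term is at most
$c\tau\sqrt{A_0(y)}\le c\tau\sqrt A$ in absolute value. Thus
$G_1\le G_0+c\tau\sqrt{G_0}$ and $G_1\ge-c^2\tau^2/4\ge-\tau$. Since
$\sqrt A\le\sqrt{G_0}+\sqrt{A-G_0}$, also
$G_1\ge G_0-c\tau\sqrt{G_0}-c^2\tau^2/4$. Squaring finishes the proof.\qed
\end{proof}

\begin{theorem}\label{t3}
There is a constant $C_2$ with the following property. Let
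$N_0=\min\{N,\sqrt d\}$ and $H=\log(1/\delta)\ge7$. Suppose that
$T\ge d^{5/2}N_0H$ and $d\ge C_2\log(2dT)$. For every algorithm there is a fixed
sequence of \Ln-convex functions $f_t:\{0,\dots,N\}^d\to[-M,M]$ on which, with
probability at least $\delta$,
\[
R_T=\widetilde\Omega\bigl(Md^{3/4}N_0^{1/2}\sqrt{HT}\bigr).
\]
\end{theorem}
\begin{proof}
Put $\lambda^2=H/(1536\Lambda\tau^5kT)$ and
\[
R=\lambda\tau kT=\sqrt{\frac{HkT}{1536\Lambda\tau^3}}
=\widetilde\Omega\bigl(d^{3/4}N_0^{1/2}\sqrt{HT}\bigr).
\]
The assumption on $T$ gives $\lambda\le1/(64k)$, so $|\lambda G_b|\le1/8$ for
$b\in\{0,1\}$. In game $b$, the cost $f_t$ is $\lambda G_b$ plus the constant obtained
by clipping $\xi_t$ to $[-1/2,1/2]$. The $\xi_t\sim\mathcal N(0,1/\Lambda)$ are
independent. These costs are \Ln-convex and lie in $[-1,1]$. It suffices to show that
$\Pr(R_T\ge R)\ge\delta$ in one of the two games, since we can then fix the levels and
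the noise.

Suppose that this probability is below $1/4$ in game $0$. Let $\Pr_b$ be the joint law
of the levels, the player's coins and the observations in game $b$ without clipping.
Put $\Delta_t=\lambda(G_1-G_0)(z_t)$. In terms of the noise $\xi_t$ of game $0$,
\[
\log\frac{d\Pr_1}{d\Pr_0}=\Lambda\sum_t\bigl(\Delta_t\xi_t-\Delta_t^2/2\bigr).
\]
Let $\mathcal E$ be the event that
\begin{enumerate}
\item[(i)] $|\xi_t|\le1/4$ for all $t$;
\item[(ii)] $\sum_tG_0(z_t)\le\tau kT$;
\item[(iii)] the conclusion of Lemma~\ref{mask} holds at every $z_t$;
\item[(iv)] $\Lambda\sum_t(\Delta_t\xi_t+\Delta_t^2/2)\ge-\log8$.
\end{enumerate}
Under $\Pr_0$, condition (i) fails with probability at most $1/8$. When (i) holds and
(ii) fails, the regret in game $0$ exceeds $R$; this has probability below $1/4$. The
play is independent of the levels, so (iii) fails with probability at most $1/8$.
Condition (iv) fails with probability at most $1/8$, by Markov's inequality for the
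exponential martingale. Hence $\Pr_0(\mathcal E)\ge1/4$.

On $\mathcal E$, conditions (ii) and (iii) give
$\Lambda\sum_t\Delta_t^2\le3\Lambda\lambda^2c^2\tau^3kT=H/2$. By (iv), the likelihood
ratio is then at least $e^{-H/2}/8$. Therefore
$\Pr_1(\mathcal E)\ge e^{-H/2}/32\ge\delta$. On $\mathcal E$ the noise of game $1$ is
$\xi_t-\Delta_t\in[-1/2,1/2]$, so clipping has no effect. By (iii) and~\eqref{star},
the regret there is at least $\lambda(2\tau k-\tau)T\ge R$.\qed
\end{proof}

\section{Applications}
\emph{Submodular minimization.} For $N=1$, Theorem~\ref{t1} gives a polynomial-time
bandit algorithm with expected regret $\tO(Md^{7/6}\sqrt T)$, on the cube and on the
lattice of ideals of any poset with $d$ elements. For $\delta\le e^{-d}$ and long
horizons, Theorems~\ref{t2} and~\ref{t3} show that the optimal regret on the cube at
confidence $1-\delta$ is $Md^{3/4}\sqrt{T\log(1/\delta)}$, up to logarithmic factors.
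This is smaller by $d^{1/4}$ than the optimum for general convex costs.

\emph{Spare parts.} In the inventory model of~\cite{Y}, the player orders at most $N$
units of each of $d$ parts, and the cost of purchases and shortages is \Ln-convex. The
condition $N\le\sqrt d$ describes a large catalogue with small orders. Both algorithms
apply when only the total cost of each period is observed.

\section{Conclusions}
We gave polynomial-time algorithms for bandit \Ln-convex minimization. They improve
the $T^{2/3}$ bound of~\cite{Y}, and they improve the bounds from bandit convex
optimization whenever $N$ is polynomially smaller than $\sqrt d$. Together with
\cite{HZ}, our results determine the regret at confidence $1-\delta$ for every width,
up to logarithmic factors, when $\delta\le e^{-d}$ and the hypotheses of
Theorem~\ref{t3} hold. We have not proved a matching lower bound for Theorem~\ref{t1},
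and we do not claim that Theorem~\ref{t2} is optimal for larger $\delta$.

\begin{thebibliography}{99}
\bibitem{BJLR} Bakhtiari, A., Jamieson, K., Lattimore, T., Ratliff, L.: Adversarial
bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531 (2026)
\bibitem{BLS} Bakhtiari, A., Lattimore, T., Szepesv\'ari, C.: Thompson sampling for
bandit convex optimisation. In: COLT (2025)
\bibitem{BEL} Bubeck, S., Eldan, R., Lee, Y.T.: Kernel-based methods for bandit convex
optimization. Journal of the ACM 68(4) (2021)
\bibitem{C} Christiano, P.: Online local learning via semidefinite programming. In:
STOC (2014)
\bibitem{FBS} Farzin, A.A., Braun, P., Shames, I.: Bandit online submodular
minimisation using zeroth-order oracles. arXiv:2611.22130 (2026)
\bibitem{FHLM} Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J.J.: Online
Newton method for bandit convex optimisation. In: COLT (2024)
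\bibitem{GL} Gerchinovitz, S., Lattimore, T.: Refined lower bounds for adversarial
bandits. In: NeurIPS (2016)
\bibitem{GHS} Ghai, U., Hazan, E., Singer, Y.: Exponentiated gradient meets gradient
descent. In: ALT (2020)
\bibitem{HK} Hazan, E., Kale, S.: Online submodular minimization. Journal of Machine
Learning Research 13 (2012)
\bibitem{HZ} He, L., Zhang, L.: Efficient algorithms for bandit convex optimization on
general convex bodies. arXiv:2612.04942 (2026)
\bibitem{Ho} Hoeffding, W.: Probability inequalities for sums of bounded random
variables. Journal of the American Statistical Association 58 (1963)
\bibitem{LG} Lattimore, T., Gy\"orgy, A.: A second-order method for stochastic bandit
convex optimisation. In: COLT (2023)
\bibitem{LS} Lattimore, T., Szepesv\'ari, C.: Bandit Algorithms. Cambridge University
Press (2020)
\bibitem{mt} mt0-svg: Optimal regret for adversarial bandit convex optimisation in
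polynomial time. Zenodo (2026), as reported in~\cite{HZ}
\bibitem{Mu} Murota, K.: Discrete Convex Analysis. SIAM (2003)
\bibitem{SA} Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the
continuous and convex hull representations for zero-one programming problems. SIAM
Journal on Discrete Mathematics 3(3) (1990)
\bibitem{SF} Svitkina, Z., Fleischer, L.: Submodular approximation: sampling-based
algorithms and lower bounds. SIAM Journal on Computing 40(6) (2011)
\bibitem{Y} Yokoyama, K., Ito, S., Matsuoka, T., Kimura, K., Yokoo, M.: Online
\Ln-convex minimization. arXiv preprint (2024)
\bibitem{ZL} Zimmert, J., Lattimore, T.: Return of the bias: almost minimax optimal
high probability bounds for adversarial linear bandits. In: COLT (2022)
\end{thebibliography}
\end{document}
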